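\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{^{\intercal}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{\bfseries A Quantitative Tree-Packing Theorem\\ for High Dimensional Robust Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study noisy linear consensus with $k$-dimensional states when each edge $e$ can carry only $c_e$ coordinates. Yaz{\i}c{\i}o\u{g}lu and Speranzon gave capacity conditions that are necessary for a finite steady state variance. We give a sufficient condition that also bounds the variance. Suppose that edge weights $w_e\in(0,1]$, with effective resistances $R_w(e)$, satisfy $kw_e[1+(1+20/\sqrt k)(1-w_e)R_w(e)]\le c_e$ whenever $c_e<k$. Then some fixed assignment of edges to coordinates has variance at most $1+1/\sqrt k$ times that of the weighted network without capacity limits. Such weights exist on every network whose capacities exceed the exact feasibility threshold by more than the factor $1+20/\sqrt k$. We also consider networks in which the weights $\min\{1,c_e/k\}$ give each edge with $c_e<k$ a resistance of at most $\delta<1$. For these, the worst-case gap between the assignment problem and its convex relaxation tends to exactly $1/(1-\delta)$ as $k\to\infty$. With a recent matroid sampling algorithm, our upper bounds are attained within a factor $1+\varepsilon$ in randomized time polynomial in the network size, $k$ and $1/\varepsilon$.
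\end{abstract}

\section{Introduction}

Noise keeps the agents of a consensus network from agreeing exactly, and the steady state variance of their states is a standard measure of the disagreement (e.g., \cite{Bamieh}). Yaz{\i}c{\i}o\u{g}lu and Speranzon \cite{YS} asked how to minimize this variance when $n$ agents have $k$-dimensional states and each edge $e$ serves a fixed set of at most $c_e$ coordinates. They proved that a finite variance requires cut capacities of at least $k$ and a total capacity of at least $k(n-1)$ \cite[Thm.~4.1, Cor.~4.2]{YS}. They also gave constructions for complete and circulant graphs with $k$ a multiple of $n$ and total capacity exactly $k(n-1)$.

Finiteness is decided by the tree-packing theorem of Nash-Williams and Tutte \cite{NW,Tutte}, which gives no control of the variance. Its refinements in \cite{CPT,Lee} bound the diameters of the trees. The closest variance guarantees that we know come from the solution of the Kadison--Singer problem \cite{MSS} and its algorithmic versions \cite{EJ,JSS}. For unit capacities, let $\delta$ be $k$ times the largest effective resistance of an edge. Repeated halving comes within a factor $1+O(\sqrt\delta)$ of the convex relaxation when $\delta$ is small. For example, \cite[Prop.~5.2]{JSS} applies when $\delta\le1/67$ and $k$ is a power of two. Sharp bounds for the trace of an inverse are known in experimental design \cite{AB,NST,LWZ}, where a single subset is selected under a cardinality budget. Here, $k$ subsets must share a separate budget on every edge.

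Our main result, Theorem~\ref{thm:main}, is a condition on each edge under which a fixed assignment matches the variance of a given weighted network, exactly or up to a factor $1+1/\sqrt k$. It allows arbitrary graphs, integer capacities and nonuniform weights. The condition can be met whenever the capacities exceed the tree-packing threshold by more than the factor $\min\{1+1/c_{\min},\,1+20/\sqrt k\}$. For each fixed $\delta<1$, it gives the approximation factor $(1+o(1))/(1-\delta)$ as $k\to\infty$, and we show that this is the exact worst-case gap of the relaxation. On edge-transitive graphs with equal capacities, we obtain a guarantee for every $k$ as soon as the total capacity exceeds $k(n-1)$. Networks lying exactly at the feasibility threshold are not covered.

Several ingredients are borrowed. Weighting by determinants comes from volume sampling \cite{AB,NST}. Expected products of determinants over random partitions appear in \cite{MSS,RS}, and our edge-by-edge replacement adapts the barrier argument of \cite{MSS}. At unit capacities, that replacement alone can require twice the capacity. We remove this loss for large $k$ with a leave-one-out identity of the kind used for sample covariance matrices \cite{SB}. The main new step is to control its error term although the $k$ subgraphs are dependent (Lemmas~\ref{lem:cavity} and~\ref{lem:close}).

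\section{Preliminaries}

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$, $\preceq$ for the semidefinite order, and $\adj$ for the adjugate. Both $\det(Y+yuu\T)$ and $\adj(Y+yuu\T)$ are affine in $y$, and $\adj(Y+yuu\T)u$ does not depend on $y$. The elementary symmetric polynomials are $\sigma_j$, with $\sigma_{-1}=0$. By Newton's inequalities, for positive variables the ratio $\sigma_j/\sigma_{j-1}$ is nonincreasing in $j$ and nondecreasing in each variable.

\subsection{Stable Polynomials}
A real polynomial is \emph{stable} if it has no zero with all variables in the open upper half-plane. We use the following standard facts (e.g., see \cite{Wagner}).
\begin{itemize}
\item If $A\succ0$ and all $P_i\succeq0$, then $\det(A+\sum_iz_iP_i)$ is stable.
\item Giving a variable a real value in a stable polynomial yields a stable polynomial or zero.
\item If a stable polynomial has degree at most $k$ in $y$, then its \emph{polarization}, obtained by replacing each $y^j$ by $\sigma_j(y_1,\dots,y_k)/\binom kj$, is stable.
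\end{itemize}
Also, a real rational function with nonpositive imaginary part on the upper half-plane has the form $\alpha-\beta z+\sum_i\beta_i/(z-z_i)$, with $\alpha,z_i$ real and $\beta,\beta_i\ge0$.

\subsection{Consensus Networks}
Let $\G=(V,E)$ be a connected graph with $n\ge2$ nodes, and let $b_e$ be the signed incidence vector of $e$. For positive weights $w$, we regard the Laplacian $L_w=\sum_ew_eb_eb_e\T$ as an operator on $\mathbf 1^\perp$, where it is invertible. The \emph{effective resistance} of $e$ is $R_w(e)=b_e\T L_w^{-1}b_e$, and the same formula defines $R_w(i,j)$ for any two nodes. Under $\dot x=-L_wx+\xi$ with unit white noise, the steady state population variance is
\[
\Hc(\G,w)=\frac{\tr L_w^{-1}}{2n}=\frac1{2n^2}\sum_{i<j}R_w(i,j).
\]
As in \cite{YS}, $\Hc^*(\G)=\Hc(\G,\mathbf 1)$. It is infinite for disconnected graphs.

\section{Problem Formulation}
Let $k\ge2$, let each edge have an integer capacity $c_e\ge1$, and put $\bar c_e=\min\{c_e,k\}$ and $c_{\min}=\min_ec_e$. An \emph{assignment} is a list of spanning subgraphs $\G_1,\dots,\G_k$ in which each edge $e$ appears exactly $\bar c_e$ times. Since extra edges never increase the variance, the problem of \cite{YS} is to attain
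\[
\OPT=\min_{\text{assignments}}\ \sum_{\ell=1}^k\Hc^*(\G_\ell).
\]
Let $L_\ell$ be the unweighted Laplacian of $\G_\ell$, and let $x_e=\bar c_e/k$. The average of the $L_\ell$ is $L_x$, so convexity of the trace of the inverse gives the \emph{relaxation bound}
\begin{equation}\label{eq:relax}
\OPT\ge k\Hc(\G,x).
\end{equation}
All our upper bounds hold for the expected cost of one distribution.

\begin{defn}[Tree-weighted assignment]
If $\OPT<\infty$, the tree-weighted assignment is drawn with probability proportional to the product of the numbers of spanning trees of $\G_1,\dots,\G_k$. Equivalently, its probability is proportional to $\prod_\ell\det L_\ell$.
\end{defn}

\section{Main Results}

\subsection{Replacing a Weight by an Assigned Edge}
We begin with a model that interpolates between weighted networks and assignments.

\begin{defn}[System]
A system on $\mathbb R^d$ consists of a background matrix $A\succ0$ and finitely many items $f=(u_f,m_f)$, with $u_f\in\mathbb R^d\setminus\{0\}$ and multiplicity $m_f\in[k]$. Draw independent uniform $m_f$-subsets $S_f\subseteq[k]$, and put
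\[
Y_\ell=A+\sum_{f:\,\ell\in S_f}u_fu_f\T,\qquad
Z(A)=\Ex\prod_{\ell}\det Y_\ell,\qquad
M(A)=\frac{\Ex\big[Y_1^{-1}\prod_\ell\det Y_\ell\big]}{Z(A)}.
\]
\end{defn}

By symmetry in $\ell$, the derivative of $\log Z$ in the direction $vv\T$ is $k\,v\T Mv$.

\begin{lem}\label{lem:roots}
For every system and $u\ne0$, there are $\rho_1,\dots,\rho_k>0$ such that
\[
q(z):=Z(A+zuu\T)=Z(A)\prod_j(1+\rho_jz).
\]
For every $v$, there are $\alpha,\beta_1,\dots,\beta_k\ge0$ such that, for $z\geq 0$,
\[
\varphi(z):=v\T M(A+zuu\T)v=\alpha+\sum_j\frac{\beta_j}{1+\rho_jz}.
\]
In particular, $A'\succeq A$ implies $M(A')\preceq M(A)$.
\end{lem}
\begin{proof}
Let $B=A+zuu\T+tvv\T$. The polynomial $\det(B+\sum_fy_fu_fu_f\T)^k$ is stable in $(z,t,y)$. Its polarization in all the $y_f$ is obtained by symmetrizing $\prod_\ell\det(B+\sum_fy_{f\ell}u_fu_f\T)$ in each group $y_{f1},\dots,y_{fk}$. Setting $m_f$ variables of each group to one and the others to zero shows that $F(z,t)=Z(B)$ is stable. Hence $q=F(\cdot,0)$ is real-rooted. It has degree $k$ and positive coefficients, which proves the first claim.

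For $\operatorname{Im}z>0$, the roots $t_i$ of $F(z,\cdot)$ are nonzero and have $\operatorname{Im}t_i\le0$. Thus $k\varphi(z)=\partial_tF(z,0)/q(z)=-\sum_i1/t_i$ has nonpositive imaginary part. The poles of $\varphi$ are roots of $q$, and $\varphi\ge0$ on $[0,\infty)$. This gives the stated form. Monotonicity follows by rank-one steps.
\end{proof}

Let $\Lambda_m$ be the linear functional $z^j\mapsto\binom mj/\binom kj$. It maps $\prod_{j\in[k]}(1+g_jz)$ to the average of $\prod_{j\in S}(1+g_j)$ over all $m$-subsets $S$. If we add the item $(u,m)$, the new quantities are therefore
\begin{equation}\label{eq:add}
Z^+(A)=\Lambda_m[q],\qquad v\T M^+(A)v=\Lambda_m[q\varphi]/\Lambda_m[q].
\end{equation}
The second formula follows by differentiating the first in the direction $vv\T$.

The next lemma says when such an item is as good as a deterministic weight. Its core is a variant of Darroch's bound on the mode of a sum of independent Bernoulli variables \cite{Darroch}.

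\begin{lem}\label{lem:exchange}
Let $0<w<1$ and $1\le m<k$. If
\[
kw\big[1+(1+1/m)(1-w)\,u\T M(A+wuu\T)u\big]\le m,
\]
then adding the item $(u,m)$ gives $M^+(A)\preceq M(A+wuu\T)$.
\end{lem}
\begin{proof}
Let $X_1,\dots,X_k$ be independent Bernoulli variables with means $p_j=w(1+\rho_j)/(1+w\rho_j)\in(w,1)$. Their odds are proportional to $1+\rho_j$, so
\[
\frac{\Lambda_m[q/(1+\rho_iz)]}{\Lambda_m[q]}=1-\frac{\rho_i}{1+\rho_i}\Pr\Big(X_i=1\Bigm|\sum_jX_j=m\Big),
\qquad
\frac1{1+w\rho_i}=1-\frac{\rho_i}{1+\rho_i}\,p_i.
\]
By \eqref{eq:add}, it suffices to show for each $i$ that this conditional probability is at least $p_i$. With $N=\sum_{j\ne i}X_j$, this is equivalent to $\Pr(N=m-1)\ge\Pr(N=m)$. Put $Q=\sum_{j\in[k]}(p_j-w)=w(1-w)q'(w)/q(w)$. The hypothesis reads $kw+(1+1/m)Q\le m$.

Suppose that $\Pr(N=m)>\Pr(N=m-1)$. For $j\ne i$, let $a_j$ and $a_j'$ be the probabilities that $X_j=1$ given $N=m$ and given $N=m-1$, and let $d_j=a_j-a_j'$. Then $\sum a_j=m$, $\sum d_j=1$, and
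\[
(1-p_j)a_j\Pr(N=m)=p_j(1-a_j')\Pr(N=m-1)>0.
\]
Hence $a_j<p_j(1+d_j)$. Summing over $j\neq i$ gives
\begin{equation}\label{eq:mode}
m<kw+Q+\sum_{j\ne i}(p_j-w)d_j.
\end{equation}
Up to a factor independent of $j$, the ratio $a_j'/a_j$ is $\sigma_{m-2}/\sigma_{m-1}$ evaluated at the odds of the variables other than $X_i,X_j$. It is therefore ordered in the same way as $p_j$, and $d_j/a_j$ is ordered in the opposite way. Chebyshev's sum inequality with weights $a_j/m$ gives
\[
\sum_{j\ne i}(p_j-w)d_j\le\frac1m\sum_{j\ne i}a_j(p_j-w)\le\frac Qm.
\]
Together with \eqref{eq:mode}, this contradicts the hypothesis.
\end{proof}

\begin{lem}\label{lem:merge}
Adding an item does not increase $M$. Neither does replacing $m\le k$ copies of the item $(\sqrt a\,u,1)$, where $0<a\le1$, by the single item $(u,m)$.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:roots} to the system without the items concerned, and write $q=\sum_jq_jz^j$ and $q\varphi=\sum_jq_j\varphi_jz^j$. Let $\rho_{-i}$ omit $\rho_i$. Then $\varphi_j=\alpha+\sum_i\beta_i\sigma_j(\rho_{-i})/\sigma_j(\rho)$. This is nonincreasing in $j$, by Newton's inequalities and $\sigma_j(\rho)=\sigma_j(\rho_{-i})+\rho_i\sigma_{j-1}(\rho_{-i})$.

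With the item $(u,m)$, the value $v\T Mv$ is the mean of $\varphi_0,\dots,\varphi_m$ with weights $q_j\binom mj/\binom kj$. It is thus at most $\varphi_0=\varphi(0)$. Each item $(\sqrt a\,u,1)$ acts on $q$ and $q\varphi$ as $1+(a/k)\partial_z$, so $m$ such items give the mean with weights $q_j\binom mjj!\,(a/k)^j$. The ratio of the first weight to the second is $\prod_{i=0}^{j-1}k/(a(k-i))$, which is nondecreasing in $j$. Hence the first mean is at most the second.
\end{proof}

\subsection{A Leave-One-Out Estimate}
The factor $1+1/m$ in Lemma~\ref{lem:exchange} is wasteful for small $m$, so we treat small capacities all at once. In this subsection every multiplicity is one. Let $Z^f,M^f$ refer to the system without item $f$, and put
\[
r_f=u_f\T M^fu_f,\qquad \pi_f=\frac{r_f}{1+r_f},\qquad
W=A+\frac1k\sum_f(1-\pi_f)u_fu_f\T.
\]
Lemma~\ref{lem:roots}, applied to $u_f$ and the system without $f$, gives numbers $\rho_j$ with sum $kr_f$. Define $\theta_f=(\sum_j\rho_j^2)^{1/2}/(kr_f)\in(0,1)$ and $\theta=\max_f\theta_f$. We have $Z(A+zu_fu_f\T)=q(z)+q'(z)/k$. Its value and logarithmic derivative at zero give
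\begin{equation}\label{eq:self}
Z^f=(1-\pi_f)Z,\qquad u_f\T Mu_f=r_f(1-\pi_f\theta_f^2).
\end{equation}

\begin{lem}\label{lem:cavity}
Every system with all multiplicities one has the following properties.
\begin{enumerate}
\item[(i)] $M\succeq\big(W+k^{-2}\sum_f\pi_fu_fu_f\T\big)^{-1}$.
\item[(ii)] $\sum_f\pi_f=k\,(d-\tr(MA))$.
\item[(iii)] If all $r_f\le sk$, then $M\preceq\mu W^{-1}$, where $\mu\ge1$ is defined by $\sqrt\mu-1/\sqrt\mu=\theta\sqrt s$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) By Cauchy--Binet, $\det(A+\sum_fy_fu_fu_f\T)=\sum_T\Delta(T)\prod_{f\in T}y_f$ with all $\Delta(T)\ge0$. Thus $Z$ is the sum of $\prod_\ell\Delta(T_\ell)k^{-|T_\ell|}$ over disjoint item sets $T_1,\dots,T_k$. Normalize these terms to a probability distribution. The terms avoiding $f$ sum to $Z^f$, so $\Pr(f\in T_\ell)=\pi_f/k$. Let
\[
X=A+\frac1k\sum_{f\notin T_2\cup\dots\cup T_k}u_fu_f\T.
\]
Expand only $\det Y_2,\dots,\det Y_k$, and use that $\det$ and $\adj$ are affine in each rank-one term. This expresses $Z$ and $ZM$ as the sums of $\det X$ and $\adj X$ with weights $\prod_{\ell\ge2}\Delta(T_\ell)k^{-|T_\ell|}$. Hence $M=\Ex[X^{-1}]$ under the distribution just defined. Operator convexity gives $M\succeq(\Ex X)^{-1}$, which is (i).

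(ii) Average $I=Y_1^{-1}Y_1$ with weight $\prod_\ell\det Y_\ell/Z$. The vector $\adj(Y_1)u_f$ is unchanged when $f$ is removed from $Y_1$. With $K_f=(1-\pi_f)(M^f-M)$, we obtain
\begin{equation}\label{eq:loo}
I=MA+\frac1k\sum_f(1-\pi_f)M^fu_fu_f\T=MW+\frac1k\sum_fK_fu_fu_f\T.
\end{equation}
The trace of the first equality is (ii).

(iii) Lemma~\ref{lem:merge} gives $K_f\succeq0$. Multiply each $u_fu_f\T$ by a variable $a_f$. Both $Z$ and $ZM$ are affine in $a_f$, so $\partial M/\partial a_f=-K_f$ at $a=\mathbf1$. Since $M$ is homogeneous of degree $-1$ in $(A,a)$, Euler's identity and Lemma~\ref{lem:roots} give
\[
\sum_fK_f=M+\frac{d}{dt}M(tA)\Big|_{t=1}\preceq M.
\]
The claim is invariant under a change of basis, so assume $W=I$. Let $\lambda$ be the largest eigenvalue of $M$, with unit eigenvector $v$. By \eqref{eq:self}, $u_f\T K_fu_f\le(1-\pi_f)\theta^2sk$. Then \eqref{eq:loo} and Cauchy--Schwarz yield
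\[
\lambda-1\le\Big(\sum_fv\T K_fv\Big)^{1/2}\Big(\frac1{k^2}\sum_f(u_f\T K_fu_f)(u_f\T v)^2\Big)^{1/2}\le\sqrt\lambda\;\theta\sqrt s.
\]
Hence $\lambda\le\mu$.
\end{proof}

To bound $r_f$, we must show that $\theta$ is small. A large $\theta_f$ would make $u_f\T M^fu_f$ fall quickly when weight is added in the direction $u_f$, and part (i) prevents this.

\begin{lem}\label{lem:close}
Let $k>400$, $s=1/(10\sqrt k)$ and $\Gamma=1/(1-42s)$. If all multiplicities are one and all $r_f\le sk$, then
\[
M\preceq e^{6s}W^{-1}\qquad\text{and}\qquad r_f\le\Gamma\,u_f\T W^{-1}u_f\quad\text{for all }f.
\]
\end{lem}
\begin{proof}
Assume $W=I$. Since $\pi_g/k\le s(1-\pi_g)$ for every item $g$, the matrix inverted in Lemma~\ref{lem:cavity}(i) is at most $(1+s)I$. Thus
\begin{equation}\label{eq:norm}
\|u_g\|^2\le(1+s)\,u_g\T Mu_g\le(1+s)sk.
\end{equation}
Choose $f$ with $\theta_f=\theta$, and write $u=u_f$, $r=r_f$ and $p_j=\rho_j/(kr)$. Then $\sum p_j=1$, $\sum p_j^2=\theta^2$ and $p_j\le\theta$. Put
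\[
y=\frac3{1-\theta^2},\qquad z=\frac y{kr},\qquad h=u\T M^f(A+zuu\T)u,\qquad \psi=\frac{\theta^2(2-\theta)}{1+4\theta}.
\]
Since $kh=q'(z)/q(z)$,
\begin{equation}\label{eq:h}
\frac hr=\sum_j\frac{p_j}{1+yp_j}\le1-\frac{y\theta^2}{1+y\theta}=\frac{1-\theta^2}{1+\psi},
\qquad\text{and so}\qquad kzh\le3.
\end{equation}

We now bound $h$ from below. Let $\pi_g(z)$ refer to the system without $f$ and with background $A+zuu\T$. Lemmas~\ref{lem:roots} and~\ref{lem:merge} give $\pi_g(z)\le\pi_g(0)$ and $\pi_g\le\pi_g(0)$. Lemma~\ref{lem:cavity}(ii) gives
\[
\sum_{g\ne f}\big(\pi_g(0)-\pi_g(z)\big)=kzh+k\tr\big[\big(M^f(A+zuu\T)-M^f(A)\big)A\big]\le3.
\]
For this system, the matrix inverted in Lemma~\ref{lem:cavity}(i) is therefore at most
\[
(1+s)I+zuu\T+\frac1k\sum_{g\ne f}\big(\pi_g(0)-\pi_g(z)\big)u_gu_g\T\preceq\kappa I+zuu\T,
\]
where $\kappa=(1+s)(1+3s)$ and we used \eqref{eq:norm}. Hence $h\ge\|u\|^2/(\kappa+z\|u\|^2)$, which gives $\|u\|^2\le\kappa h/(1-3/k)$. On the other hand, \eqref{eq:self} and Lemma~\ref{lem:cavity}(iii) give $r(1-\theta^2)\le\mu\|u\|^2$. Combining these with \eqref{eq:h},
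\[
1+\psi\le\frac{\mu\kappa}{1-3/k}.
\]

We have $\log\mu\le\sqrt\mu-1/\sqrt\mu=\theta\sqrt s$, $s<1/200$ and $3/k<3s/2$. Hence $\log(1+\psi)\le\theta\sqrt s+6s$. As $\theta\le1$, we also have $\psi\ge2\theta^2/(1+9\theta)$, so $\log(1+\psi)\ge\psi/(1+\psi)\ge2\theta^2/(1+11\theta)$. Since $11\sqrt s<0.8$, the number $\xi=\theta/\sqrt s$ satisfies $2\xi^2\le(\xi+6)(1+0.8\xi)$. This forces $\xi<6$, so $\theta^2\le36s$ and $\mu\le e^{6s}$. Finally, \eqref{eq:self} gives $r_g\le e^{6s}\|u_g\|^2/(1-36s)\le\Gamma\|u_g\|^2$ for every $g$.
\end{proof}

\subsection{Sufficient Condition}
We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $\G$ be connected, and let $w\in(0,1]^E$ satisfy
\begin{equation}\label{eq:cond}
kw_e\big[1+\gamma_e(1-w_e)R_w(e)\big]\le c_e\qquad\text{for every $e$ with }c_e<k,
\end{equation}
with one of the following two choices of constants:
\begin{enumerate}
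\item[(a)] $\gamma_e=1+1/c_e$ for all $e$, and $C=1$;
\item[(b)] $\gamma_e=1+20/\sqrt k$ for all $e$, and $C=1+1/\sqrt k$.
\end{enumerate}
Then $\OPT<\infty$, and the tree-weighted assignment satisfies $\Ex[L_\ell^{-1}]\preceq CL_w^{-1}$ for every $\ell$. In particular,
\[
\OPT\le\Ex\sum_{\ell=1}^k\Hc^*(\G_\ell)\le Ck\,\Hc(\G,w).
\]
\end{theorem}
\begin{proof}
For $t>0$, consider the \emph{final system} on $\mathbf1^\perp$, with background $tI$ and items $(b_e,\bar c_e)$. It suffices to show that its matrix $M$ is at most $CL_w^{-1}$ for every $t$. Indeed, $M$ is the mean of $(tI+L_\ell)^{-1}$ when assignments are weighted by $\prod_j\det(tI+L_j)$. If $\G_\ell$ is disconnected, then $\tr(tI+L_\ell)^{-1}\ge1/t$, so this event has probability $O(t)$. Hence some assignment has all its subgraphs connected. Dropping the other assignments and letting $t\to0$ proves the theorem.

(a) Start with background $tI+L_w$ and no items, so that $M\preceq L_w^{-1}$. Take the edges one at a time. If $c_e<k$, remove $w_eb_eb_e\T$ from the background and add the item $(b_e,c_e)$. Lemma~\ref{lem:exchange} applies, because $w_e\le c_e/k<1$ and $b_e\T Mb_e\le R_w(e)$. If $c_e\ge k$, raise the background weight of $e$ to one, which is equivalent to having the item $(b_e,k)$. No step increases $M$, and we end at the final system.

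(b) For $k\le400$ we have $\gamma_e\ge2$, and (a) applies. Let $k>400$, take $s,\Gamma$ from Lemma~\ref{lem:close}, and put $\chi=1+1/(sk)=1+10/\sqrt k$. Then
\begin{equation}\label{eq:const}
\gamma_e(1-s)/\Gamma\ge(1+20/\sqrt k)(1-5/\sqrt k)\ge\chi.
\end{equation}
Call $e$ \emph{small} if $c_e\le sk$. For such an edge, define
\[
\tau_e=\frac{\Gamma kw_eR_w(e)}{c_e},\qquad a_e=\frac{kw_e}{c_e(1-\tau_e)},\qquad o_e=\frac{\tau_e}{1-\tau_e}.
\]
Since $w_e\le s$, \eqref{eq:cond} and \eqref{eq:const} give $kw_e/c_e+\chi\tau_e\le1$. Thus $\tau_e<1$, $0<a_e\le1$ and $o_e\le sk$.

Consider the system with background $tI+\sum_{e\text{ not small}}w_eb_eb_e\T$ and with $c_e$ items $(\sqrt{a_e}\,b_e,1)$ for each small $e$. Call $t$ \emph{good} if $r_f\le o_e$ for every item $f$ of every small edge $e$. For good $t$ we have $1-\pi_f\ge1-\tau_e$, and hence $W\succeq tI+L_w$. Lemma~\ref{lem:close} then gives the strict inequality
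\[
r_f\le\Gamma a_e\,b_e\T(tI+L_w)^{-1}b_e<\Gamma a_eR_w(e)=o_e.
\]
By continuity, the good values form an open and closed subset of $(0,\infty)$. Large values are good, since $r_f\le\|u_f\|^2/t$. So every $t>0$ is good, and Lemma~\ref{lem:close} gives $M\preceq e^{6s}L_w^{-1}$. (This bound is immediate if there are no small edges.)

Merge the items of each small edge by Lemma~\ref{lem:merge}, and treat the remaining edges as in (a). Lemma~\ref{lem:exchange} applies to those with $sk<c_e<k$, because $(1+1/c_e)e^{6s}\le\chi\Gamma\le\gamma_e$. We reach the final system with $M\preceq e^{6s}L_w^{-1}\preceq CL_w^{-1}$.
\end{proof}

By \cite{NW,Tutte}, $\OPT<\infty$ exactly when every partition of $V$ into $p$ parts has crossing capacity at least $k(p-1)$. The next result shows that Theorem~\ref{thm:main} reaches this threshold asymptotically on every graph. Its proof adapts the maximum entropy weights of \cite{Asadpour}.

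\begin{cor}\label{cor:cut}
Let $\gamma=\min\{1+1/c_{\min},\,1+20/\sqrt k\}$. Suppose that every partition of $V$ into $p\ge2$ parts has crossing capacity greater than $\gamma k(p-1)$. This holds, in particular, if the minimum cut capacity is at least $2\gamma k$. Then some $w$ satisfies the hypothesis of Theorem~\ref{thm:main}.
\end{cor}
\begin{proof}
The crossing capacity is half the sum of the cut capacities of the parts, which explains the special case. Put $y_e=c_e/(\gamma k)$, and consider
\[
\Psi(\vartheta)=\log\det L_{\exp\vartheta}+\sum_e(\exp\vartheta_e-y_e\vartheta_e),\qquad\vartheta\in\mathbb R^E.
\]
Give edge $e$ the length $l_e=\max\{-\vartheta_e,0\}$, and let $p(t)$ count the components of the spanning subgraph of edges with $l_e\le t$. By hypothesis there is $\eta>0$, independent of $\vartheta$ and $t$, such that $p(t)-1\le(1-\eta)\sum_{l_e>t}y_e$. A minimum spanning tree thus has length $\int_0^\infty(p(t)-1)\,dt\le(1-\eta)\sum_ey_el_e$. The matrix-tree theorem now gives
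\[
\Psi(\vartheta)\ge\sum_e\big(\eta y_el_e+\exp\vartheta_e-y_e\max\{\vartheta_e,0\}\big).
\]
The right side tends to infinity with $\|\vartheta\|$, so $\Psi$ has a minimizer. There, $w=\exp\vartheta$ satisfies $w_eR_w(e)+w_e=y_e$. Dividing $w$ by $\max\{1,\max_ew_e\}$ leaves each $w_eR_w(e)$ unchanged. This gives \eqref{eq:cond} with $\gamma$ in place of $\gamma_e$, which implies one of the two hypotheses.
\end{proof}

Taking $w$ proportional to $x$ gives an approximation factor. Define
\[
\delta=\max\{R_x(e):c_e<k\},
\]
with $\delta=0$ if there is no such edge.

\begin{cor}\label{cor:ratio}
Each of the following bounds holds whenever its denominator is positive:
\[
\frac{\OPT}{k\Hc(\G,x)}\le\frac1{1-(1+1/c_{\min})\delta},\qquad
\frac{\OPT}{k\Hc(\G,x)}\le\frac{1+1/\sqrt k}{1-(1+20/\sqrt k)\delta}.
\]
\end{cor}
\begin{proof}
Write the denominator as $1-\gamma\delta$, and take $w=(1-\gamma\delta)x$. Since $w_eR_w(e)=x_eR_x(e)$, the left side of \eqref{eq:cond} is at most $c_e(1-\gamma\delta+\gamma R_x(e))\le c_e$. Also, $\Hc(\G,w)=\Hc(\G,x)/(1-\gamma\delta)$.
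\end{proof}

\subsection{Special Classes of Graphs}

\subsubsection{Complete and Edge-Transitive Graphs}
On these graphs, the strict form of the necessary condition in \cite[Cor.~4.2]{YS} already gives a variance bound, for every $k$.

\begin{theorem}\label{thm:transitive}
Let $\G$ be connected and edge-transitive, with all capacities equal to $c<k$. If $c|E|>k(n-1)$, then $\delta=k(n-1)/(c|E|)<1$ and
\[
\frac{\OPT}{k\Hc(\G,x)}\le\frac{1+\sqrt s+s}{1-\delta},\qquad\text{where }s=\frac{\delta}{k(1-\delta)}.
\]
\end{theorem}
\begin{proof}
The value of $\delta$ follows from symmetry and $\sum_ex_eR_x(e)=n-1$. Take background $tI$ and $c$ items $(b_e,1)$ for each edge. All $\pi_f$ are equal by symmetry, so Lemma~\ref{lem:cavity}(ii) gives $\pi_f\le\delta$. Hence $r_f\le sk$ and $W\succeq(1-\delta)L_x$. In Lemma~\ref{lem:cavity}(iii), $\theta\le1$ implies $\mu\le1+\sqrt s+s$. Merge the items by Lemma~\ref{lem:merge}, and let $t\to0$ as in Theorem~\ref{thm:main}.
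\end{proof}

For the complete graph, $\delta=2k/(cn)$. For instance, $n=100$, $k=25$ and $c=1$ give the factor $2.48$.

\subsubsection{Circulant Graphs}
For circulant graphs with equal capacities, the capacity at a single node controls $\delta$.

\begin{cor}
Let $\G=(\mathbb Z_n,S)$ be a connected circulant graph of degree $D\ge2$, with all capacities equal to $c<k$. Then Corollary~\ref{cor:ratio} holds with $\delta$ replaced by $3k/(c(D+1))$.
\end{cor}
\begin{proof}
For $g\in S$, send flow $3/(D+1)$ along the edge $(0,g)$. For $D-2$ elements $h\in S\setminus\{\pm g\}$, send flow $1/(D+1)$ along the path $0,h,h+g,g$. Two such paths can share an edge only if $2g=0$, and they then traverse it in opposite directions. With unit weights, this unit flow has energy at most $(9+3(D-2))/(D+1)^2=3/(D+1)$. Thomson's principle and $x_e=c/k$ give $\delta\le3k/(c(D+1))$.
\end{proof}

\subsection{Optimality and Complexity}
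We next show that the leading terms of our bounds cannot be improved.

\begin{theorem}\label{thm:tight}
Fix $0<\delta_0<1$. As $k\to\infty$, the supremum of $\OPT/(k\Hc(\G,x))$ over all networks with $\delta\le\delta_0$ tends to $1/(1-\delta_0)$.
\end{theorem}
\begin{proof}
The upper bound is Corollary~\ref{cor:ratio}. For the lower bound, fix integers $1\le c<k$ and $D>k/c$, and put $y=c/k$. Take $D$ cliques of size $N$, whose edges have capacity $k$. Add $m$ connector nodes, each joined to one node of every clique by an edge of capacity $c$.

Consider an assignment of finite cost. Contracting the cliques in $\G_\ell$ does not increase any resistance. Eliminating the connectors by a Schur complement then gives a Laplacian $B_\ell$ on $D$ nodes. A connector of degree $j$ contributes $j-1$ to its trace, so the average of $\tr B_\ell$ over $\ell$ is at most $m(Dy-1)$. The resistances between pairs of contracted cliques sum to $D\tr B_\ell^{-1}\ge D(D-1)^2/\tr B_\ell$. By convexity,
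\[
\frac{\OPT}k\ge\frac{N^2}{2n^2}\cdot\frac{D(D-1)^2}{m(Dy-1)}.
\]

Let $w$ equal one on the cliques and $\omega$ on the connector edges. The clique Laplacian has nonzero eigenvalues $N$, so any fixed demand is routed inside a clique with energy $O(1/N)$. As $N\to\infty$, resistances therefore converge to those of $K_{D,m}$ with weight $\omega$. This gives
\[
\Hc(\G,w)\to\frac{D-1}{2Dm\omega},\qquad
\omega R_w(e)\to\frac{D+m-1}{Dm}\quad\text{on connector edges},
\]
and consequently
\begin{equation}\label{eq:tight}
\liminf_{N\to\infty}\frac{\OPT}{k\Hc(\G,w)}\ge\frac{\omega(D-1)}{Dy-1}.
\end{equation}
Take $c=1$, $\omega=y$ and $D=\lfloor k/\delta_0\rfloor+1$. For large $m$ and then large $N$, we have $\delta\le\delta_0$. The right side of \eqref{eq:tight} is $(D-1)/(D-k)$, which tends to $1/(1-\delta_0)$.
\end{proof}

The same networks show that the form of \eqref{eq:cond} is sharp. As $N\to\infty$ and then $m\to\infty$, that condition with $\gamma_e=1$ becomes $\omega+(1-\omega)/D\le y$. If $\omega$ violates this inequality, then the right side of \eqref{eq:tight} exceeds one, and no assignment matches the weighted network. With $\gamma_e=1$ and equality, \eqref{eq:cond} is the effective medium equation for diluted resistor networks \cite{Kirkpatrick}.

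For computation, we use the following result of Chen and Liu \cite[Thm.~1.2 and the discussion after it]{CL}; see also \cite{OpenAI}. Given independence oracles for two matroids that have a common basis, one can sample a uniform common basis within total variation distance $\zeta$, in time polynomial in the size of the ground set and $1/\zeta$. None of the preceding results depends on it.

\begin{theorem}\label{thm:alg}
Suppose $\OPT<\infty$ and $0<\varepsilon\le1$. A randomized algorithm, running in time polynomial in $n$, $k$ and $1/\varepsilon$, finds with probability at least $0.9$ an assignment whose cost is at most $1+\varepsilon$ times the expected cost of the tree-weighted assignment.
\end{theorem}
\begin{proof}
Use elements $(e,\ell,\mathrm{tree})$ and $(e,\ell,\mathrm{off})$ for $e\in E$ and $\ell\in[k]$. The first matroid is a direct sum. For each $\ell$, it has the graphic matroid of $\G$ on the tree elements of $\ell$. For each $e$, it has the uniform matroid of rank $k-\bar c_e$ on the off elements of $e$. The second matroid allows at most one element for each pair $(e,\ell)$, and is truncated to the rank of the first.

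Put $e$ in $\G_\ell$ when $(e,\ell,\mathrm{off})$ is not selected. Common bases then correspond bijectively to assignments with a chosen spanning tree in each $\G_\ell$. A uniform common basis thus gives the tree-weighted assignment. By Markov's inequality, its cost is within the stated bound with probability at least $\varepsilon/2$. Take $\zeta=\varepsilon/4$, and return the best of $\lceil12/\varepsilon\rceil$ independent samples.
\end{proof}

The algorithm does not use $w$. It therefore meets the bound of Theorem~\ref{thm:main}, within a factor $1+\varepsilon$, for the best admissible weights without having to find them.

\section{Conclusion}
We have given a sufficient capacity condition under which a fixed assignment of edges to coordinates nearly matches the variance of a weighted network. As $k$ grows, the condition can be met on every graph down to the tree-packing threshold. For fixed $\delta<1$, it yields the asymptotically exact relaxation gap $1/(1-\delta)$. When $\delta\ge1$, Theorem~\ref{thm:main} may still bound the variance, but we do not claim that this bound is close to the optimum. We also leave open whether the term $20/\sqrt k$ can be replaced by one of smaller order.

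\end{document}
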